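# PHASE RETRIEVAL WITH ARBITRARY INDEPENDENT ENTRIES VIA LIFTING AND TRUNCATED COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real phase retrieval when the measurement vectors have independent coordinates with otherwise arbitrary laws. We give an algorithm with polynomial-time iterations that converges geometrically, with ratio $1/2$, to every signal in $\mathbb R^n$ from $m=O(n)$ measurements. No moment, centering or symmetry assumption is made, and the algorithm needs no knowledge of the laws. For i.i.d. entries the only requirement is that their modulus is not constant, which is also necessary. The required ratio $m/n$ depends only on the mass of the largest atom. In particular, one absolute constant serves all continuous laws. Previous guarantees of this order required sub-Gaussian tails or more than four moments.

**Keywords.** Coordinate descent; Heavy-tailed measurements; Phase retrieval; Sample complexity; Semidefinite programming.

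## 1. INTRODUCTION

**1.1. Problem setting.** Let $A\in\mathbb R^{m\times n}$ have rows $a_1^\top,\dots,a_m^\top$. Real phase retrieval asks for a signal $x\in\mathbb R^n$, up to sign, given the intensities
$$y=|Ax|^2=\big(\langle a_i,x\rangle^2\big)_{i=1}^m .$$
Equivalently, one seeks $X=xx^\top$ from $y=\mathcal A(X)$, where $\mathcal A(H)=(a_i^\top Ha_i)_{i=1}^m$.

Li and Xia [1, Theorem 3.3] showed that truncated Riemannian gradient descent (TRGrad) converges geometrically to $X$ from $O(n)$ measurements. Their entries are i.i.d., centered and sub-Gaussian, with variance one and fourth moment larger than one. We obtain geometric convergence from $O(n)$ measurements in the following much larger model.

**Definition 1.1.** (Spread random variables) Let $0<p<1$ and $\lambda>0$. A real random variable $\phi$ is *$(p,\lambda)$-spread* if $\mathbb P(|\phi-\phi'|\ge\lambda)>p$ for an independent copy $\phi'$.

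**Definition 1.2.** (Product measurements) We call $A$ a *$(p,\lambda)$-product matrix* if its rows are independent copies of a vector $\xi$ whose coordinates are independent and $(p,\lambda)$-spread. We call it *identifying* if, in addition, $\xi_j^2$ is $(p,\lambda^2)$-spread for all $j$ with at most one exception.

**Remark 1.1.** If the largest atom of $\phi$ has mass less than $1-p$, then $\mathbb P(\phi\ne\phi')>p$, so $\phi$ is $(p,\lambda)$-spread for all small $\lambda$. Thus every non-constant random variable is spread. The sample size in our results does not depend on $\lambda$.

**1.2. Notations.** We put $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $\operatorname{sign}(0)=1$. The entrywise product of vectors is $u\circ v$, and $u_I$ is $u$ with its coordinates outside $I$ set to zero. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For symmetric $H$ we write $H[u,v]=u^\top Hv$, $H[u]=H[u,u]$ and $|H|=(H^2)^{1/2}$. The positive constants $C,c$ may change from line to line, and are absolute unless they carry subscripts.

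Throughout, $\xi'$ is an independent copy of $\xi$, and
$$d=\xi-\xi',\qquad \Psi(h)=\sum_{j=1}^n\mathbb E\min(1,h_j^2d_j^2).$$
The coordinates of $d$ are independent and symmetric.

**1.3. Our contributions.** Theorem 3.3 improves the main theorem of [1] in three respects.

(i) The optimal order $m=O(n)$ holds with no moment assumption. The coordinates may be non-centered, non-symmetric and differently distributed. Among i.i.d. laws, every law for which phase retrieval is possible is covered.

(ii) The ratio $m/n$ and the exponent in the failure probability depend only on $p$, and the convergence ratio is $1/2$. Even for sub-Gaussian laws, they do not involve the sub-Gaussian norm or the fourth moment.

(iii) One draw of $A$ works for all signals, and small relative errors in $y$ are tolerated.

The main step is an alternative (Theorem 3.1). For each signal, either the lifted convex problem is stable, or almost all signs of $Ax$ are obtained by thresholding one column of $A$. In the second case we face linear regression with a few wrong responses. We solve this problem for every product design (Theorem 3.2).

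This generality has a cost. Our iterations are considerably more expensive than those of TRGrad. Our error bound also has a prefactor, which adds $O(\log(m(1+\|A\|/\lambda)))$ iterations.

**1.4. Related works.** PhaseLift was introduced in [2], and it needs only $O(n)$ Gaussian measurements [3]. Krahmer and Liu [4] and Krahmer and Stöger [5] extended this to sub-Gaussian entries. Nonconvex methods for such entries were analyzed with extra logarithmic factors in [6, 7], and at the optimal order in [1] and by McRae [8].

The closest result known to us is that of Huang and Li [9]. They prove convex recovery from $O(n)$ measurements for independent, centered, normalized entries with $4+\delta$ moments, with constants depending on those moments. They also treat complex signals, higher rank and additive noise, which we do not. Abdalla, de Dios Pont, Ramos and Taylor [10] characterize stable phase retrieval in $L^2$-spans of independent centered variables, and one exceptional coordinate is allowed there too. Their main theorem concerns the distribution itself, rather than recovery from samples.

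Several of our tools have known origins. Uniform lower bounds through VC theory come from the small-ball method [11], and were used for phase retrieval in [12]. Replacing a positive semidefinite matrix by a few Gaussian samples is a standard rank reduction [13]. Here we apply it only off the diagonal. The rescaling in Lemma 4.1 is in the spirit of Forster's normalization [14]. Iterated coordinatewise estimators for very heavy-tailed designs appear in sparse recovery [15].

## 2. LIFTING AND TRUNCATED COORDINATE DESCENT ALGORITHM

We use the truncated loss given by one minus the Parzen window,
$$\varphi(r)=1-2(1-|r|)_+^3+(1-2|r|)_+^3 .$$
It is even, nondecreasing on $[0,\infty)$, and satisfies $\varphi(0)=0$ and $\min(1,r^2)\le\varphi(r)\le1$. The functions $\varphi,\varphi',\varphi''$ are bounded and Lipschitz.

Let $N=\lfloor m/2\rfloor$, and let $B$ have rows $b_i=a_{2i-1}-a_{2i}$, $i\in[N]$. These are independent copies of $d$. Thresholding the columns of $A$ gives at most $mn$ sign vectors,
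$$\mathcal S=\Big\{\big(\operatorname{sign}(A_{ij}-A_{kj})\big)_{i=1}^m:\ k\in[m],\ j\in[n]\Big\}.$$
The all-ones vector is among them.

---

**Algorithm 1.** Lifting and truncated coordinate descent

**Input:** $A$ and $y\ge0$. If $y=0$, all iterates are zero.

**Initial:** Put $\sigma_l=2^{-l}m\|y\|_\infty^{1/2}$. For $s\in\mathcal S$, put $z_0^s=0$ and
$$y_i^s=s_{2i-1}\sqrt{y_{2i-1}}-s_{2i}\sqrt{y_{2i}},\qquad i\in[N].$$

**Loop:** For $l=1,2,\dots$:

1. For each $s\in\mathcal S$, set $z_l^s=z_{l-1}^s+t$, where, separately for each $j$,
$$t_j\in\arg\min_{\theta\in\mathbb R}\sum_{i=1}^N\varphi\Big(\frac{y_i^s-\langle b_i,z_{l-1}^s\rangle-\theta B_{ij}}{\sigma_{l-1}}\Big).$$
2. Among $Y\succeq0$ with $Ya_i=0$ whenever $y_i=0$, find $Y_l$ minimizing
$$f(Y)=\max_{i:\,y_i>0}\big|Y[a_i]/y_i-1\big|$$
to within $2^{-l-1}$. Let $z_l^\circ(z_l^\circ)^\top$ be a best positive semidefinite approximation of $Y_l$ of rank at most one, in the Frobenius norm.
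3. Let $\mathcal L_l=\{z_l^\circ\}\cup\{z_l^s:s\in\mathcal S\}$. Output $Z_l=zz^\top$, where $z\in\mathcal L_l$ minimizes $\||Az|^2-y\|_\infty$.

---

We count real arithmetic operations, comparisons and square roots. Each objective in step 1 is piecewise cubic with at most $5N$ breakpoints. Sorting them gives a minimizer in $O(m\log m)$ operations.

Step 2 may be carried out in the part of the row space of $A$ that is orthogonal to the $a_i$ with $y_i=0$. Choose coordinates there in which the remaining functionals $a_i/\sqrt{y_i}$ form a Parseval frame. Then $f$ is convex and $1$-Lipschitz. Since $f(0)=1$, its minimizers have trace at most $2m$. The ellipsoid method [16, Theorem 2.4] therefore needs $\operatorname{poly}(m)\cdot l$ operations. Altogether, iteration $l$ costs $\operatorname{poly}(m)\cdot l$ operations and one eigenvalue decomposition.

## 3. MAIN RESULTS

The first theorem describes the only way in which lifting can fail.

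**Theorem 3.1.** (Lifting or thresholding) *Let $A$ be a $(p,\lambda)$-product matrix, let $0<\beta<1$, and let $m\ge C_{p,\beta}n$. With probability at least $1-\exp(-c_{p,\beta}m)$, every $x\in\mathbb R^n$ has at least one of the following properties.*

*(a) Every $Y\succeq0$ with $\mathcal A(Y)\le|Ax|^2$ entrywise satisfies*
$$\|\mathcal A(Y-xx^\top)\|_\infty\ge c_{p,\beta}\lambda^2\|Y-xx^\top\|_* .$$

*(b) For some $s\in\mathcal S\cup(-\mathcal S)$, we have $s_i\langle a_i,x\rangle\ge0$ for all but at most $\beta m$ indices $i$.*

Alternative (b) cannot be omitted. For Rademacher entries and $x=e_1$, the matrix $I/n$ fits all the data.

The second theorem shows that a coordinate step halves the scale of the error.

**Theorem 3.2.** (Contraction) *There is an absolute $\kappa_0>0$ such that, for each $0<\kappa\le\kappa_0$, the following holds with some $\beta=\beta(\kappa)\in(0,1)$. Let $A$ be a product matrix with $N\ge C_\kappa n$. With probability at least $1-\exp(-c_\kappa N)$, whenever*

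- *$h\in\mathbb R^n$ satisfies $\Psi(h)\le\kappa$,*
- *$r\in\mathbb R^N$ satisfies $|r_i-\langle b_i,h\rangle|\le\beta$ for all but at most $\beta N$ indices, and*
- *$t_j\in\arg\min_\theta\sum_i\varphi(r_i-\theta B_{ij})$ for every $j$,*

*we have $\Psi(2(h-t))\le\kappa$.*

Put $\Gamma=m(1+\|A\|/\lambda)$. The next lemma justifies the selection in step 3.

**Lemma 3.1.** *Let $A$ be an identifying $(p,\lambda)$-product matrix with $m\ge C_pn$. With probability at least $1-\exp(-c_pm)$,*
$$\|zz^\top-xx^\top\|_F\le\Gamma^C\lambda^{-2}\big\||Az|^2-|Ax|^2\big\|_\infty\qquad\text{for all }x,z\in\mathbb R^n .$$

These three statements give our main result.

**Theorem 3.3.** (Convergence for product measurements) *Let $A$ be a $(p,\lambda)$-product matrix with $m\ge C_pn$. With probability at least $1-\exp(-c_pm)$, the following holds for all $x\in\mathbb R^n$ and all $l\ge1$. Put $X=xx^\top$, and run Algorithm 1 on $y=|Ax|^2$, or more generally on any $y$ with*
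$$|\langle a_i,x\rangle^2-y_i|\le2^{-l-1}y_i\qquad(i\in[m]).\tag{3.1}$$

*(i) Some $z\in\mathcal L_l$ satisfies $\|zz^\top-X\|_F\le\Gamma^C2^{-l}\|X\|_F$.*

*(ii) If $A$ is identifying, then*
$$\|Z_l-X\|_F\le\Gamma^C\,2^{-l}\,\|X\|_F .$$

Applying Remark 1.1 to $a$ and $a^2$ gives the i.i.d. case.

**Corollary 3.1.** *Let the entries of $A$ be independent copies of any real random variable $a$ whose modulus is not almost surely constant. Choose $p>0$ with $\max_t\mathbb P(|a|=t)<1-p$. Then Theorem 3.3(ii) holds for $m\ge C_pn$, with $\lambda$ depending only on $p$ and the law of $a$. For all continuous laws one may take $p=1/2$.*

**Remark 3.1.** (Sharpness) Recovery of all signals requires $A$ to be injective, so the order $m=O(n)$ is optimal. If $|\xi_j|=\alpha_j$ and $|\xi_k|=\alpha_k$ are positive constants for some $j\ne k$, then $e_j/\alpha_j$ and $e_k/\alpha_k$ give the same data. Hence the condition on the moduli is needed in (ii). Without it, part (i) still shows that the list approximates every solution. Some dependence on $p$ is also unavoidable, because the first column of $A$ vanishes with probability $\mathbb P(\xi_1=0)^m$.

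**Remark 3.2.** Relative accuracy $\epsilon$ takes $O(\log\Gamma+\log(1/\epsilon))$ iterations. For a fixed i.i.d. law with a finite moment of some positive order, such as the Cauchy law, Markov's inequality gives $\log\Gamma=O(\log m)$ with probability at least $1-1/m$.

## 4. PROOFS

Let $\mathcal Q$ be the family of functions on $\mathbb R^n$ of the form
$$q(u)=\alpha_0+\sum_j(\alpha_ju_j+\alpha_j'u_j^2)+\langle g,u\rangle^2-\langle w,u\rangle^2 .$$
It has $4n+1$ parameters. For $0<\varepsilon\le1/8$, put $k_\varepsilon=\lceil400\varepsilon^{-3}\rceil$. Let $\mathcal C_\varepsilon$ consist of the sets $\{q\le0\}$ with $q\in\mathcal Q$, which include all slabs, together with the sets
$$\big\{u:\ \overline q(u)^2\le4\varepsilon^2\big(1+\overline{q^2}(u)\big)\big\}.\tag{4.1}$$
Here $\overline q$ and $\overline{q^2}$ are the mean and the mean square of $k_\varepsilon$ members of $\mathcal Q$.

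A sample is *$\varepsilon$-representative* for $\xi$ if, for every $S\in\mathcal C_\varepsilon$, the fraction of its points in $S$ is within $\varepsilon$ of $\mathbb P(\xi\in S)$. By Lemma 5.1, a sample of size at least $C_\varepsilon n$ has this property with exponentially high probability, whatever the law.

**4.1. Matrices with small measurements.** In this subsection $\xi$ is bounded and has independent $(p,\lambda)$-spread coordinates. We fix $0<\kappa\le\min(p/2,1/4)$ and put $\pi(t)=t/(1+t)$, an increasing subadditive function on $[0,\infty)$. No estimate will depend on the bound for $\xi$.

Since variances cannot be used, we first choose coordinate weights adapted to the matrix under study.

**Lemma 4.1.** *For every symmetric $H_0\ne0$ there are a positive multiple $H$ of $H_0$ and a matrix $P\succeq0$ with the following property. Put*
$$\zeta_j=P_{jj}d_j^2,\qquad D_j=\mathbb E\frac{d_j^2}{1+\zeta_j},\qquad D=\operatorname{Diag}(D_1,\dots,D_n),\qquad M=D^{1/2}HD^{1/2}.$$
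*Then*
$$D^{1/2}PD^{1/2}=|M|,\qquad\sum_j\mathbb E\pi(\zeta_j)=\kappa,\qquad\|H\|_*\le\lambda^{-2}.\tag{4.2}$$

*Proof.* On the cone $\{(P,\alpha):\alpha>0,\ P\succeq\pm\alpha H_0\}$, minimize
$$F(P,\alpha)=\sum_j\mathbb E\log(1+P_{jj}d_j^2)-\kappa\log\alpha .$$
By Lemma 5.2(c), $t=\max_jP_{jj}$ is at least $\alpha\|H_0\|_*/n$. Therefore
$$F\ge p\log(1+\lambda^2t)-\kappa\log(nt/\|H_0\|_*),\qquad F\ge-\kappa\log\alpha .$$
Since $\kappa<p$, the first inequality bounds $P$ and $\alpha$ on each sublevel set. The second keeps $\alpha$ away from zero. Hence a minimizer $(P,\alpha)$ exists. Put $H=\alpha H_0$.

Differentiating along the ray through $(P,\alpha)$ gives the second assertion of (4.2). For fixed $\alpha$, the first-order condition says that $P$ minimizes $\operatorname{Tr}(DP')$ over the convex set $\{P'\succeq\pm H\}$. As $D\succ0$, Lemma 5.2(c) gives the first assertion. Finally,
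$$p/2\ge\kappa\ge p\sum_j\pi(\lambda^2P_{jj})\ge p\,\pi(\lambda^2\operatorname{Tr}P),$$
so $\|H\|_*\le\operatorname{Tr}P\le\lambda^{-2}$. ∎

For the rest of the subsection we keep this notation and assume that

- $H$ has at most one negative eigenvalue,
- $a_1,\dots,a_m$ are fixed points forming an $\varepsilon$-representative sample for $\xi$, and
- $|H[a_i]|\le\varepsilon$ for all $i$.

Write the negative part of $M$ as $vv^\top$, possibly with $v=0$, and put $w=D^{-1/2}v$. By (4.2),
$$H=Q-ww^\top,\qquad P=Q+ww^\top,\qquad Q\succeq0 .$$
Cauchy–Schwarz then gives
$$H[u,u']^2\le P[u]\,P[u']\qquad(u,u'\in\mathbb R^n).\tag{4.3}$$
Put
$$T=1+\sum_j\zeta_j,\qquad W=1+\sum_{j\ne k}\zeta_j\zeta_k\le T^2 .$$
Since $\mathbb E\pi(T-1)\le\kappa$, we have
$$\mathbb P(T>2)\le2\kappa\le1/2.\tag{4.4}$$
Let $\mathcal F$ be the $\sigma$-field generated by the unordered pairs $\{\xi_j,\xi_j'\}$. Both $T$ and $W$ are $\mathcal F$-measurable. Given $\mathcal F$, we may write $d_j=\epsilon_j|d_j|$ with independent uniform signs $\epsilon_j$.

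**Lemma 4.2.** *We have*
$$\mathbb P\big(|H[\xi]|>24\sqrt{\varepsilon W}\big)\le4\varepsilon,\tag{4.5}$$
*and $\gamma:=\big(\sum_{j\ne k}M_{jk}^2\big)^{1/2}\le C\sqrt\varepsilon$.*

*Proof.* (a) *Passing from the sample to the law.* Fix $u'\in\mathbb R^n$. For $g\sim\mathcal N(0,Q)$, set
$$q_g(u)=H[u]+\sum_{j\ne k}(g_jg_k-Q_{jk})(u_j-u_j')(u_k-u_k').$$
Its quadratic part is $gg^\top-ww^\top$ plus a diagonal matrix, so $q_g\in\mathcal Q$. Its mean is $H[u]$. Denote its standard deviation by $\Sigma(u-u')$, and put $\omega^2=H[u]^2+\Sigma(u-u')^2$.

Form the random set $S$ in (4.1) from $k_\varepsilon$ independent copies of $q_g$. For fixed $u$, consider the event
$$|\overline q(u)-H[u]|\le\varepsilon\omega,\qquad|\overline{q^2}(u)-\omega^2|\le\omega^2/2.\tag{4.6}$$
By Chebyshev's inequality and Lemma 5.2(a), it fails with probability at most $(\varepsilon^{-2}+324)/k_\varepsilon\le\varepsilon$.

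If $u=a_i$, then (4.6) implies $\overline q(u)^2\le2\varepsilon^2+2\varepsilon^2\omega^2$, and hence $u\in S$. The expected fraction of sample points in $S$ is thus at least $1-\varepsilon$. By representativeness, $\xi\in S$ with probability at least $1-2\varepsilon$, jointly over $\xi$ and $S$.

Conversely, if $u\in S$ and (4.6) holds, then
$$|H[u]|\le2\varepsilon+4\varepsilon\omega\le2\varepsilon+4\varepsilon|H[u]|+4\varepsilon\Sigma(u-u').$$
We absorb the middle term using $\varepsilon\le1/8$, put $u=\xi$, and integrate over $u'=\xi'$. This gives
$$\mathbb P\big(|H[\xi]|>8\varepsilon(1+\Sigma(d))\big)\le3\varepsilon .$$
Averaging over the signs of $d$, we find
$$\mathbb E[\Sigma(d)^2\mid\mathcal F]=2\sum_{j\ne k}(Q_{jj}Q_{kk}+Q_{jk}^2)d_j^2d_k^2\le4W .$$
So $\Sigma(d)\le2\sqrt{W/\varepsilon}$ with probability at least $1-\varepsilon$, and (4.5) follows.

(b) *The off-diagonal part.* Put $\Omega^2=\sum_{j\ne k}H_{jk}^2d_j^2d_k^2$. By (4.3), $\Omega^2\le W$. Given $\mathcal F$, the variable $H[\xi]$ is a polynomial of degree at most two in the signs. The coefficient of $\epsilon_j\epsilon_k$, for $j<k$, is $H_{jk}|d_jd_k|/2$. Its conditional second moment is therefore at least $\Omega^2/8$, and Lemma 5.2(a) gives
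$$\mathbb P(|H[\xi]|\ge\Omega/4\mid\mathcal F)\ge1/324 .$$
Comparing with (4.5), we obtain $\mathbb P(\Omega>96\sqrt{\varepsilon W})\le C\varepsilon$. Hence $\mathbb E[\Omega^2/W]\le C\varepsilon$.

For $j\ne k$, the event $\{\sum_{i\notin\{j,k\}}\zeta_i\le1\}$ is independent of $(d_j,d_k)$. It has probability at least $1/2$ by (4.4), and on it $W\le2(1+\zeta_j)(1+\zeta_k)$. Thus
$$\mathbb E[d_j^2d_k^2/W]\ge D_jD_k/4 .$$
Multiplying by $H_{jk}^2$ and summing gives $\gamma^2\le4\mathbb E[\Omega^2/W]\le C\varepsilon$. ∎

We now show that one coordinate almost determines the sign of $\langle\xi,w\rangle$.

**Lemma 4.3.** *Put $\delta=\varepsilon^{1/8}$. There are $j_0\in[n]$ and $\nu\in\mathbb R$ such that*
$$\mathbb P\big(|\langle\xi,w\rangle-w_{j_0}\xi_{j_0}-\nu|>\delta\big)\le2\kappa+C\delta^2,\qquad\mathbb P\big(|\langle\xi,w\rangle|\le\delta\big)\le C\delta/\kappa .$$

*Proof.* (a) *The first bound.* Let $M_{j_0j_0}$ be a smallest diagonal entry of $M$, and put $J=[n]\setminus\{j_0\}$. Since $M$ has at most one negative eigenvalue, Weyl's inequality gives $M_{jj}\ge-\gamma$ for $j\in J$. From $Mv=-\|v\|_2^2v$ we get
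$$-\|v\|_2^2\|v_J\|_2^2=v_J^\top Mv\ge-2\gamma\|v\|_2^2 ,$$
so $\|v_J\|_2^2\le2\gamma$. For every $I\subset J$, averaging over signs now yields
$$\mathbb E\frac{\langle d_I,w\rangle^2}{T}=\sum_{j\in I}w_j^2\,\mathbb E\frac{d_j^2}{T}\le\sum_{j\in I}v_j^2\le2\gamma\le C\delta^4 .\tag{4.7}$$
With (4.4), this gives $\mathbb P(|\langle d_J,w\rangle|>\delta)\le2\kappa+C\delta^2$. Fixing a suitable value $\nu$ of $\langle\xi_J',w\rangle$ proves the first bound.

(b) *The second bound.* Let $\mathcal V=\{|\langle\xi,w\rangle|\le\delta\}$. We estimate $\mathbb E[\mathbf 1_{\mathcal V}(T-1)/T]$ from both sides.

Fix $I\subset[n]$. Exchanging the coordinates in $I$ between $\xi$ and $\xi'$ preserves their joint law and $W$, and turns $\xi$ into $\xi-d_I$. By (4.5), there is an event $\mathcal E_I$ of probability at least $1-8\varepsilon$ on which
$$|H[\xi]|\le24\sqrt\varepsilon\,T,\qquad|H[\xi-d_I]|\le24\sqrt\varepsilon\,T .$$
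On $\mathcal E_I\cap\mathcal V$ we have $P[\xi]=H[\xi]+2\langle\xi,w\rangle^2\le26\delta^2T$. By (4.3), on this event
$$|H[d_I]|=\big|H[\xi-d_I]-H[\xi]+2H[\xi,d_I]\big|\le C\delta\,(T+P[d_I]).$$
Outside $\mathcal E_I$ we use $|H[d_I]|\le P[d_I]$. Since
$$\mathbb E\big[P[d_I]^2\mid\mathcal F\big]=\Big(\sum_{j\in I}\zeta_j\Big)^2+2\sum_{\substack{j,k\in I\\j\ne k}}P_{jk}^2d_j^2d_k^2\le3T^2,$$
Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{\mathcal V}|H[d_I]|/T\big]\le C\delta+\sqrt{24\varepsilon}\le C\delta.\tag{4.8}$$

For $I\subset J$, (4.7) and (4.8) imply $\mathbb E[\mathbf 1_{\mathcal V}P[d_I]/T]\le C\delta$. The average of $P[d_I]$ over all $I\subset J$ equals $\frac14P[d_J]+\frac14\sum_{j\in J}\zeta_j$. Hence $\mathbb E[\mathbf 1_{\mathcal V}\sum_{j\in J}\zeta_j/T]\le C\delta$.

For $I=\{j_0\}$, the difference $\zeta_{j_0}-|H[d_I]|$ is nonnegative, and
$$\mathbb E\frac{\zeta_{j_0}-|H[d_I]|}{T}\le|M|_{j_0j_0}-|M_{j_0j_0}|\le\sqrt{(M^2)_{j_0j_0}}-|M_{j_0j_0}|\le\gamma .$$
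So (4.8) also gives $\mathbb E[\mathbf 1_{\mathcal V}\zeta_{j_0}/T]\le C\delta$. Adding the two estimates,
$$\mathbb E[\mathbf 1_{\mathcal V}(T-1)/T]\le C\delta.\tag{4.9}$$

For the lower estimate, fix any $u\in\mathbb R^n$ and put $\zeta_j^u=P_{jj}(u_j-\xi_j')^2$. The inequality $d_j^2\le2(u_j-\xi_j)^2+2(u_j-\xi_j')^2$ and the subadditivity of $\pi$ give $\mathbb E\pi(\zeta_j)\le4\mathbb E\pi(\zeta_j^u)$. By (4.2), $\sum_j\mathbb E\min(1,\zeta_j^u)\ge\kappa/4$. Lemma 5.2(b) yields
$$\mathbb E\Big[\frac{T-1}{T}\,\Big|\,\xi=u\Big]\ge\frac12\mathbb E\min\Big(1,\sum_j\zeta_j^u\Big)\ge\frac{1-e^{-\kappa/4}}2\ge\frac\kappa{16}.$$
As $\mathcal V$ depends only on $\xi$, (4.9) gives $\mathbb P(\mathcal V)\le C\delta/\kappa$. ∎

**4.2. Proof of Theorem 3.1.** Take $\kappa=\min(p/2,\beta/4)$. Choose $\varepsilon=\varepsilon(p,\beta)$ so that the two bounds in Lemma 4.3 sum to at most $\beta-2\varepsilon$. By Lemma 5.1, with the required probability the sample frequencies of all sets in $\mathcal C_\varepsilon$ are within $\varepsilon/2$ of their probabilities. Fix such a sample.

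Clip the coordinates of $\xi$ at a level so high that they remain $(p,\lambda)$-spread and $\xi$ changes with probability at most $\varepsilon/2$. The original sample is $\varepsilon$-representative for the clipped vector. We apply Section 4.1 to this bounded vector.

Suppose that (a), with constant $\varepsilon$, fails for $x$ and some $Y$. Then $H_0=Y-xx^\top$ satisfies
$$\|\mathcal A(H_0)\|_\infty<\varepsilon\lambda^2\|H_0\|_* .$$
This strict inequality survives multiplying $Y$ by a number slightly less than one. We may therefore assume that $H_0[a_i]<0$ whenever $\langle a_i,x\rangle\ne0$.

Let $H$ be given by Lemma 4.1. It is positive semidefinite on $x^\perp$, so it has at most one negative eigenvalue. By (4.2), $|H[a_i]|\le\varepsilon$ for all $i$. Lemma 4.3 and representativeness show that, for all but at most $\beta m$ indices,
$$|\langle a_i,w\rangle-w_{j_0}A_{ij_0}-\nu|\le\delta<|\langle a_i,w\rangle| .$$
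For these indices, $w_{j_0}A_{ij_0}+\nu$ is nonzero and has the sign of $\langle a_i,w\rangle$. These signs agree with a member of $\mathcal S\cup(-\mathcal S)$.

It remains to pass from $w$ to $x$. We have $\{u:H[u]<0\}=K\cup(-K)$, where
$$K=\{u:\sqrt{Q[u]}<\langle u,w\rangle\}$$
is convex. The set $K$ does not meet $x^\perp$, so $\langle u,x\rangle$ has constant sign on it. Every $a_i$ with $\langle a_i,x\rangle\ne0$ lies in $K\cup(-K)$. On those rows, the signs of $\langle a_i,x\rangle$ and $\langle a_i,w\rangle$ therefore agree up to one global sign. The other rows satisfy the inequality in (b) for either choice of $s_i$. This proves (b). ∎

**4.3. Proof of Theorem 3.2.** For $r\in\mathbb R$ and $u\in\mathbb R^n$, define
$$G(r,u)=\sum_j\big[\varphi(r-u_j)-\varphi(r)\big].$$
Work on the event of Lemma 5.4 with accuracy $\kappa/16$, and take $\beta$ from that lemma. Since $\Psi(2u)\le4\Psi(u)$, it suffices to prove $\Psi(h-t)\le\kappa/4$.

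Suppose otherwise. Each summand of $\Psi$ is at most one, so some $I\subset[n]$ satisfies
$$\kappa/4<\Psi((h-t)_I)\le1+\kappa/4 .$$
If $\kappa_0\le2/5$, then $\Psi(t_I)\le2\Psi((h-t)_I)+2\Psi(h)\le3$. The minimality of each $t_j$ gives
$$\sum_iG(r_i,t_I\circ b_i)\le\sum_iG(r_i,h_I\circ b_i).$$
Put $R_j=\langle d,h\rangle-h_jd_j$. Applying Lemma 5.4 to both sides, we obtain
$$\sum_{j\in I}\mathbb E\big[\varphi(R_j+(h_j-t_j)d_j)-\varphi(R_j)\big]\le\kappa/8.\tag{4.10}$$

For real $R,\theta$, let $\Delta(R,\theta)=\frac12[\varphi(R+\theta)+\varphi(R-\theta)]-\varphi(R)$. By the smoothness of $\varphi$, both $|\Delta|$ and $|\partial_R\Delta|$ are at most $C\min(1,\theta^2)$. As $\Delta(0,\theta)=\varphi(\theta)$,
$$\Delta(R,\theta)\ge\big(1-C\min(1,|R|)\big)\min(1,\theta^2).$$
The variable $d_j$ is symmetric and independent of $R_j$, so the $j$-th term of (4.10) is $\mathbb E\Delta(R_j,(h_j-t_j)d_j)$. Jensen's inequality over the signs of $d$ gives $\mathbb E\min(1,R_j^2)\le\Psi(h)\le\kappa$. The left side of (4.10) is therefore at least
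$$(1-C\sqrt\kappa)\,\Psi((h-t)_I).$$
This exceeds $\kappa/8$ when $C\sqrt{\kappa_0}\le1/2$, a contradiction. ∎

**4.4. Proof of Lemma 3.1.** By Lemma 5.1, we may assume that the rows are $\varepsilon$-representative with $\varepsilon=p^2/10$. Put $H=zz^\top-xx^\top$ and $E=\|\mathcal A(H)\|_\infty$. The sets $\{\pm H[u]\le E\}$ belong to $\mathcal C_\varepsilon$, so $\mathbb P(|H[\xi]|>E)\le2\varepsilon$. For $j\ne k$,
$$2H_{jk}d_jd_k=H[\xi]-H[\xi-d_{\{j\}}]-H[\xi-d_{\{k\}}]+H[\xi-d_{\{j,k\}}].$$
All four arguments have the law of $\xi$, and $|d_jd_k|\ge\lambda^2$ with probability greater than $p^2>8\varepsilon$. Hence $|H_{jk}|\le2E/\lambda^2$. Consequently, for all $i$,
$$\Big|\sum_jH_{jj}A_{ij}^2\Big|\le E':=E\,(1+2n\|A\|^2/\lambda^2).$$
Representativeness gives $\mathbb P(|\sum_jH_{jj}\xi_j^2|>E')\le2\varepsilon$. Resampling one coordinate shows, in the same way, that $|H_{jj}|\le2E'/\lambda^2$ for every non-exceptional $j$.

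If $j$ is exceptional, we still have $\mathbb P(|\xi_j|\ge\lambda/2)>p/2>\varepsilon$. So some row has $|A_{ij}|\ge\lambda/2$, and this row gives
$$|H_{jj}|\lambda^2/4\le E'+2E'\|A\|^2/\lambda^2 .$$
Thus every entry of $H$ is at most $\Gamma^CE/\lambda^2$ in modulus. Since $n\le\Gamma$, the lemma follows. ∎

**4.5. Proof of Theorem 3.3.** Take $\kappa=\min(\kappa_0,p/2)$ and $\beta=\beta(\kappa)$. We work on the events of Theorem 3.2, of Theorem 3.1 with $\beta/3$, and, for part (ii), of Lemma 3.1. We also require $b_1,\dots,b_N$ to be $\varepsilon$-representative for $d$, with a small $\varepsilon=\varepsilon(p)$. After enlarging $C_p$, we may assume that $m$ exceeds each of the finitely many constants depending on $p$ that occur below.

We first record that
$$\|Bh\|_\infty\le\varepsilon\ \Longrightarrow\ \Psi(h)\le\kappa\ \Longrightarrow\ \|h\|_2\le1/\lambda.\tag{4.11}$$
Indeed, suppose $\|Bh\|_\infty\le\varepsilon$. Representativeness, Lemma 5.2(a) applied to the signs of $d$, and Lemma 5.2(b) give
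$$2\varepsilon\ge\mathbb E\min(1,\langle d,h\rangle^2)\ge c\,\mathbb E\min\Big(1,\sum_jh_j^2d_j^2\Big)\ge c\,(1-e^{-\Psi(h)}).$$
This proves the first implication for small $\varepsilon$. The second follows from $\Psi(h)\ge p\min(1,\lambda^2\|h\|_2^2)$.

By (4.11), $A$ is injective, so $y=0$ forces $x=0$. Assume $y\ne0$ and put $\eta=2^{-l}$. By (3.1), $\|y\|_\infty\le2\|A\|^2\|X\|_F$.

*Case 1: $x$ has property (a) of Theorem 3.1.* The matrix $X$ is feasible in step 2 and $f(X)\le\eta/2$, so $f(Y_l)\le\eta$. Then $Y=Y_l/(1+2\eta)$ satisfies
$$(1-3\eta)y_i\le Y[a_i]\le(1-\eta/2)y_i\le\langle a_i,x\rangle^2\le(1+\eta/2)y_i .$$
Property (a) gives $\|Y-X\|_F\le4\eta\|y\|_\infty/(c_p\lambda^2)$. Therefore
$$\|z_l^\circ(z_l^\circ)^\top-X\|_F\le2\|Y_l-X\|_F\le4\|Y-X\|_F+4\eta\|X\|_F\le\Gamma^C\eta\|X\|_F .$$

*Case 2: $x$ has property (b).* Replacing $x$ by $-x$ if necessary, we may take $s\in\mathcal S$. If $s_i\langle a_i,x\rangle\ge0$, then (3.1) gives $|s_i\sqrt{y_i}-\langle a_i,x\rangle|\le\eta\sqrt{y_i}/2$. Hence, for all but at most $\beta m/3\le\beta N$ indices $i\in[N]$,
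$$|y_i^s-\langle b_i,x\rangle|\le\sigma_l/m\le\beta\sigma_k\qquad(0\le k\le l).$$

Put $h^{(k)}=(x-z_k^s)/\sigma_k$. Since $\|Bh^{(0)}\|_\infty\le3/m\le\varepsilon$, (4.11) gives $\Psi(h^{(0)})\le\kappa$. Suppose that $\Psi(h^{(k)})\le\kappa$ for some $k<l$. Theorem 3.2 applies with
$$r_i=\frac{y_i^s-\langle b_i,z_k^s\rangle}{\sigma_k},\qquad t=\frac{z_{k+1}^s-z_k^s}{\sigma_k}.$$
As $h^{(k+1)}=2(h^{(k)}-t)$, it gives $\Psi(h^{(k+1)})\le\kappa$. By induction and (4.11),
$$\|z_l^s-x\|_2\le\sigma_l/\lambda\le2\Gamma\eta\|x\|_2 .$$
The inequality $\|zz^\top-X\|_F\le\|z-x\|_2(2\|x\|_2+\|z-x\|_2)$ completes the proof of (i).

For (ii), let $z$ be the vector found in (i). The selection rule and (3.1) give
$$\|\mathcal A(Z_l-X)\|_\infty\le\|\mathcal A(zz^\top-X)\|_\infty+\eta\|y\|_\infty\le\Gamma^C\eta\|A\|^2\|X\|_F .$$
Lemma 3.1 and the bound $\|A\|/\lambda\le\Gamma$ finish the proof. ∎

## 5. APPENDIX

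**5.1. Standard facts.** We use two results of VC theory. First, sets $\{u:f(u,\theta)\le0\}$, where $f$ is a fixed polynomial of bounded degree and $\theta$ ranges over $\mathbb R^k$, form a class of VC dimension $O(k)$ [17, Theorem 2.2]. Second, for a class of VC dimension $k$ and $m$ independent samples, the expected maximal deviation of frequencies from probabilities is at most $C\sqrt{k/m}$ [18, Theorem 8.3.23].

The class $\mathcal C_\varepsilon$ is a union of two such polynomial families, each with at most $k_\varepsilon(4n+1)$ parameters. The bounded differences inequality therefore gives the following.

**Lemma 5.1.** *Take $m\ge C_\varepsilon n$ independent samples from any law on $\mathbb R^n$. With probability at least $1-\exp(-c\varepsilon^2m)$, the frequency of every set in $\mathcal C_\varepsilon$ is within $\varepsilon/2$ of its probability.*

**Lemma 5.2.** *(a) If $f$ is a polynomial of degree at most two in independent uniform signs, or in jointly Gaussian variables, then $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ and $\mathbb P(f^2\ge\frac12\mathbb Ef^2)\ge1/324$.*

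*(b) Independent random variables $\theta_j\ge0$ satisfy*
$$\mathbb E\min\Big(1,\sum_j\theta_j\Big)\ge1-\exp\Big(-\sum_j\mathbb E\min(1,\theta_j)\Big).$$

*(c) If $P\succeq\pm M$, then $\operatorname{Tr}P\ge\|M\|_*$, with equality exactly when $P=|M|$.*

*Proof.* Part (a) is hypercontractivity [19, Chapters 9 and 11], followed by the Paley–Zygmund inequality.

For (b), take expectations in $\min(1,\sum_j\theta_j)\ge1-\prod_j(1-\min(1,\theta_j))$ and use $1-t\le e^{-t}$.

For (c), put $P_\pm=(P\pm M)/2\succeq0$. Let $\Pi_-$ project onto the negative spectral subspace of $M$, and let $\Pi_+=I-\Pi_-$. Then
$$\operatorname{Tr}P-\|M\|_*=2\operatorname{Tr}(\Pi_-P_+)+2\operatorname{Tr}(\Pi_+P_-)\ge0 .$$
Equality forces $\Pi_-P_+=\Pi_+P_-=0$. In that case $P_\pm$ are the positive and negative parts of $M$. ∎

**5.2. Technical tools in the proof of Theorem 3.2.** The function $G$ of Section 4.3 is controlled by
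$$V(u)=\Big|\sum_ju_j\mathbf 1_{\{|u_j|\le1\}}\Big|+\sum_j\min(1,u_j^2).$$
Indeed, apply Taylor's formula to $\varphi$ and $\varphi'$ in the terms with $|u_j|\le1$, and use boundedness in the others. This gives
$$|G(r,u)|+|\partial_rG(r,u)|\le CV(u).\tag{5.1}$$

**Lemma 5.3.** *For $0<\iota<1$ there is $L=L(\iota)\ge1$ with the following property. If $N\ge C_\iota n$, then with probability at least $1-e^{-\iota N/4}$, all $t$ with $\Psi(t)\le3$ satisfy*
$$\frac1N\sum_i\big(V(t\circ b_i)-L\big)_+\le\iota,\qquad\mathbb E\big(V(t\circ d)-L\big)_+\le\iota .$$

*Proof.* Consider vectors $k$ of nonnegative integers with $\sum_jk_j\le4n$. There are $\binom{5n}{n}\le32^n$ of them. For each one, put
$$\theta_j=\sup\{\theta\ge0:\mathbb E\min(1,\theta^2d_j^2)\le k_j/n\}\in[0,\infty].$$
With the convention $\infty\cdot0=0$, define
$$\chi_j(u)=\min(1,\theta_j^2u_j^2),\qquad\psi_j(u)=\theta_ju_j\mathbf 1_{\{\theta_j|u_j|\le1\}},$$
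and, for $\mu\in[-1,1]^n$,
$$U_{k,\mu}(u)=\Big|\sum_j\mu_j\psi_j(u)\Big|+2\sum_j\chi_j(u).$$

Given $t$ with $\Psi(t)\le3$, choose $k_j=\lceil n\,\mathbb E\min(1,t_j^2d_j^2)\rceil$. Then $\sum_jk_j\le4n$ and $\theta_j\ge|t_j|$. Take $\mu_j=t_j/\theta_j$, or $\mu_j=0$ if $\theta_j\in\{0,\infty\}$. A coordinate with $\theta_j|u_j|>1$ contributes at most $2$ to $V(t\circ u)$, so $V(t\circ u)\le U_{k,\mu}(u)$ for all $u$. It therefore suffices to prove the bounds for the functions $U_{k,\mu}$.

We have $\mathbb E\psi_j(d)=0$, $\psi_j^2\le\chi_j\le1$, and, by monotone convergence, $\mathbb E\chi_j(d)\le k_j/n$. A second-order expansion of the exponential gives
$$\mathbb E\exp\big(\pm\mu_j\psi_j(d)+2\chi_j(d)\big)\le1+Ck_j/n .$$
By independence, $\mathbb E\exp U_{k,\mu}(d)\le C_0$ for an absolute $C_0$. Choose $L\ge1$ with $C_0e^{-L}\le\iota/2$. Then
$$\mathbb E\exp\big((U_{k,\mu}(d)-L)_+\big)\le1+\iota/2 .$$
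This proves the bound in expectation. By Markov's inequality it also gives
$$\mathbb P\Big(\sum_i(U_{k,\mu}(b_i)-L)_+>\iota N\Big)\le e^{-\iota N/2}.$$
The sum is convex in $\mu$, so it suffices to consider $\mu\in\{\pm1\}^n$. A union bound over at most $64^n$ pairs $(k,\mu)$ completes the proof. ∎

**Lemma 5.4.** *For each accuracy $0<\alpha<1$ there is $\beta=\beta(\alpha)\in(0,1)$ with the following property. If $N\ge C_\alpha n$, then with probability at least $1-\exp(-c_\alpha N)$,*
$$\Big|\frac1N\sum_iG(r_i,t\circ b_i)-\mathbb EG(\langle d,h\rangle,t\circ d)\Big|\le\alpha\tag{5.2}$$
*for all $h$, all $t$ with $\Psi(t)\le3$, and all $r$ such that $|r_i-\langle b_i,h\rangle|\le\beta$ outside at most $\beta N$ indices.*

*Proof.* Work on the event of Lemma 5.3, and assume that the $b_i$ are $\varepsilon$-representative for $d$. The parameters are chosen at the end. The sublevel sets of $\varphi(\langle\cdot,h\rangle)$ at levels in $[0,1)$ are slabs. Integrating over the level gives
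$$\sup_h\Big|\frac1N\sum_i\varphi(\langle b_i,h\rangle)-\mathbb E\varphi(\langle d,h\rangle)\Big|\le\varepsilon.\tag{5.3}$$

We approximate $G$ by averages of such functions. Let $n_j(\cdot)$ be independent Poisson processes of rate one. For fixed $u$, put $J_\vartheta=\sum_jn_j(\vartheta)u_j$. Then
$$\frac{\partial}{\partial\vartheta}\,\mathbb E\varphi(r-J_\vartheta)=\mathbb EG(r-J_\vartheta,u).$$
The probability of a jump with $|u_j|>1$ by time $\vartheta$ is at most $\vartheta\,\#\{j:|u_j|>1\}$. Using the mean and variance of the sum of the other jumps, we get
$$\mathbb E\min(1,|J_\vartheta|)\le\vartheta V(u)+\sqrt{\vartheta V(u)} .$$
Integrating in time and using (5.1), we obtain
$$\begin{aligned}\Big|G(r,u)-\frac{\mathbb E\varphi(r-J_\vartheta)-\varphi(r)}\vartheta\Big|&\le CV(u)\min\big(1,\sqrt{\vartheta V(u)}\big)\\&\le C(V(u)-L)_++CL^{3/2}\sqrt\vartheta .\end{aligned}\tag{5.4}$$
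The last step distinguishes the cases $V(u)\le2L$ and $V(u)>2L$.

For $r=\langle b,h\rangle$ and $u=t\circ b$, we have $r-J_\vartheta=\langle b,h'\rangle$ with $h_j'=h_j-n_j(\vartheta)t_j$. The vector $h'$ does not depend on $b$. By (5.3), the sample mean and the expectation of the difference quotient in (5.4) differ by at most $2\varepsilon/\vartheta$. By Lemma 5.3, the error in (5.4) has sample mean and expectation at most $C(\iota+L^{3/2}\sqrt\vartheta)$.

Finally, by (5.1) and Lemma 5.3, replacing $\langle b_i,h\rangle$ by $r_i$ changes the sample mean of $G$ by at most $C(\beta L+\iota)$. Here we use the bound on $G$ at the exceptional indices, and the bound on $\partial_rG$ elsewhere. The left side of (5.2) is therefore at most
$$C\big(\iota+\beta L+L^{3/2}\sqrt\vartheta+\varepsilon/\vartheta\big).$$
Take $\beta=\iota/L$, $\vartheta=\iota^2/L^3$, $\varepsilon=\iota\vartheta$, and $\iota=c\alpha$ with $c$ small. ∎
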